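# THE SHARP LIFT TO M-QUASICONVEXITY FOR SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric tensor of order $2m$ becomes M-quasiconvex when a large multiple of $\|x\|^{2m}$ is added to its form. We determine how large this lift must be. For all $m\ge2$ and in every dimension $n\ge2$, a lift of $2m-1$ times the spectral norm suffices. The constant is best possible, and we characterize the tensors that need it. For each individual tensor, the least lift exceeds the least convexifying lift by at most $4/3$ times the oscillation of the form on the unit sphere. In contrast, the worst-case constant for co-quadratic nonnegativity lies between $\frac12\binom{2m}{m}$ and $8^m$. As applications, we obtain explicit exact multilinear relaxations over compact subsets of the sphere, and we show that recognizing M-quasiconvexity is co-NP-hard in every even order at least four.

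**Key words.** symmetric tensors, M-quasiconvexity, convex forms, Hölder's inequality, polynomial optimization

**AMS subject classifications.** 15A69, 46G25, 90C26

## 1. Introduction

Let $F$ be a symmetric $d$-linear form on $\mathbb R^n$, with tensor $\mathcal F$ and polynomial $f(x)=F(x,\dots,x)$. A theorem of Banach [2] says that

$$|F(x_1,\dots,x_d)|\le\|\mathcal F\|_\sigma\prod_{i=1}^d\|x_i\|,\qquad\text{where }\ \|\mathcal F\|_\sigma:=\max_{\|x\|=1}|f(x)|. \tag{1.1}$$

Thus maximizing $|f|$ over the unit ball is equivalent to a multilinear problem. For even $d=2m$, Chen, He, Li, and Zhang [5] identified the tensors for which maximizing $f$ is equivalent to maximizing $F$ over *every* constraint set. They called these tensors M-quasiconvex, and showed that they are the nonnegative tensors satisfying the Hölder inequality

$$F(x_1,\dots,x_d)\le\prod_{i=1}^d f(x_i)^{1/d}\qquad\forall\,x_1,\dots,x_d\in\mathbb R^n. \tag{1.2}$$

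Their optimization scheme begins by *lifting* $f$ to $f+\alpha\|x\|^d$. On a subset of the unit sphere this only adds a constant, and for large $\alpha$ it produces an M-quasiconvex form. This raises a natural question: how large must $\alpha$ be? The size matters in practice, since large lifts have been observed to make block methods stall early [12].

To our knowledge, explicit lifts for (1.2) have been given only up to order four. There M-quasiconvexity is the same as convexity, and three times the Frobenius norm suffices [5, 11]. For higher orders, the existence of a lift is proved in [5] through a stronger property, co-quadratic nonnegativity, with no bound on $\alpha$.

The corresponding question for convexity is well understood. Blekherman [3, Theorem 4.75] showed that $\alpha=(d-1)\|\mathcal F\|_\sigma$ makes the lifted form convex; see also [14, Theorem 2.1]. The same shift appears in the power method of Kolda and Mayo [9]. Convexity, however, does not imply (1.2). El Khadir [7, Theorem 3.4] showed that for every even $m\ge4$ some convex form violates it, even with only two distinct vectors.

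Our main result is that the same lift nevertheless gives M-quasiconvexity in every even order. Equivalently,

$$\min_{\|x\|=1}f(x)\ \ge\ \Big(1-\frac1m\Big)\max_{\|x\|=1}f(x)\quad\Longrightarrow\quad(1.2). \tag{1.3}$$

For $m,n\ge2$ the factor $1-1/m$ cannot be lowered. The proof studies a tuple that is extremal for (1.2) and freezes all but two of its vectors, a device familiar from proofs of (1.1); see, e.g., [6, 13]. The additional ingredients are a clustering property of such tuples and a Riccati inequality along great circles.

Section 2 introduces the least lifts and the extremal tuples. Section 3 proves (1.3) and finds all tensors that need the full lift. Section 4 compares the lifts for convexity and M-quasiconvexity of an individual tensor. Section 5 shows that the route through co-quadratic nonnegativity costs exponentially more in the worst case. Applications are given in section 6, and two open questions in section 7.

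## 2. Preparations

Throughout, $d=2m\ge4$ and $n\ge2$. A calligraphic letter denotes a real symmetric tensor, of order $d$ and dimension $n$ unless stated otherwise. The matching capital and lowercase letters denote its multilinear form and its polynomial. We write arguments as products and extend linearly, so that $F((u^2-w^2)z^{d-2})=F(u,u,z,\dots,z)-F(w,w,z,\dots,z)$.

We often use (1.1) with some arguments frozen. If $p$ is a linear combination of products of $k$ vectors and $y_1,\dots,y_{d-k}$ are unit vectors, then

$$|F(p\,y_1\cdots y_{d-k})|\le\max_{\|z\|=1}|F(p\,z^{d-k})|. \tag{2.1}$$

Let $\mathcal H$ be the tensor of $h(x)=\|x\|^d$. The value $H(x_1\cdots x_d)$ is the average, over all perfect matchings of $\{1,\dots,d\}$, of the product of the inner products of matched vectors. For a unit vector $z$, put $\rho_{ij}=\langle x_i,x_j\rangle$ and $c_i=\langle x_i,z\rangle$. A given pair is matched with probability $1/(d-1)$, so

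$$(d-1)H(x_1x_2z^{d-2})=\rho_{12}+(d-2)c_1c_2, \tag{2.2}$$

$$(d-1)H(x_1x_2x_3z^{d-3})=\rho_{12}c_3+\rho_{13}c_2+\rho_{23}c_1+(d-4)c_1c_2c_3. \tag{2.3}$$

### 2.1. The cones and their lifts

Following [5], a tensor with $f\ge0$ is called

- *co-quadratic nonnegative* if $F(x_1^2\cdots x_m^2)\ge0$;
- *M-quasiconvex* if $F(x_1\cdots x_d)\le\max_i f(x_i)$;
- *co-quadratic M-quasiconvex* if $F(x_1^2\cdots x_m^2)\le\max_i f(x_i)$,

in each case for all choices of the vectors. We use the following facts from [5, sections 2–6]. Each property implies the next, and each defines a closed convex cone with $\mathcal H$ in its interior. Either maximum may be replaced by the arithmetic or the geometric mean without changing the cone. For $d=4$, all three properties are equivalent to the convexity of $f$.

In any order, the third property implies convexity. Indeed, the two sides of

$$F(x^{d-2}(x+ty)^2)\le\tfrac{m-1}{m}f(x)+\tfrac1m f(x+ty)$$

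agree to first order in $t$. Their $t^2$ terms give $F(x^{d-2}y^2)\le(d-1)F(x^{d-2}y^2)$, so $F(x^{d-2}y^2)\ge0$.

**Definition 2.1.** *Write $\mathcal F_\alpha=\mathcal F+\alpha\mathcal H$. The least real $\alpha$ for which $\mathcal F_\alpha$ is convex, M-quasiconvex, or co-quadratic nonnegative is denoted by $\alpha_{\rm cvx}(\mathcal F)$, $\alpha_M(\mathcal F)$, or $\alpha_{2+}(\mathcal F)$, respectively.*

These numbers are finite and satisfy $\alpha_{\rm cvx}\le\alpha_M\le\alpha_{2+}$. Each property persists for all larger $\alpha$.

### 2.2. Extremal tuples

Suppose that $g$ is positive on the unit sphere. A tuple of unit vectors is *extremal* for $\mathcal G$ if it maximizes

$$R(x_1,\dots,x_d)=G(x_1\cdots x_d)\Big/\prod_{i=1}^d g(x_i)^{1/d}.$$

The maximum is at least $1$, with equality exactly when $\mathcal G$ is M-quasiconvex. Permuting the vectors, or changing the signs of an even number of them, preserves extremality.

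For an extremal tuple we write

$$\Lambda=G(x_1\cdots x_d)\ge\prod_{i=1}^d g(x_i)^{1/d},\qquad B(y,y')=G(yy'x_3\cdots x_d),$$

and regard $B$ as a symmetric matrix. Since $R$ is invariant under positive scaling of each vector, its gradient vanishes at the tuple. Hence, for all $y$,

$$B(x_2,y)=\Lambda\frac{G(x_1^{d-1}y)}{g(x_1)},\qquad B(x_1,y)=\Lambda\frac{G(x_2^{d-1}y)}{g(x_2)}. \tag{2.4}$$

**Lemma 2.2.** *Suppose that $g$ is positive on the unit sphere and $g-\beta h$ is convex, where $\beta\ge0$. If an extremal tuple has $x_1\ne\pm x_2$, then*

$$\lambda_{\min}(B)\le-\eta\quad\text{and}\quad\lambda_{\max}(B)\ge\eta,\qquad\text{where }\ \eta=\frac{\beta\Lambda}{\sqrt{g(x_1)g(x_2)}}.$$

*Proof.* For $i=1,2$, put $r_i=g(x_i)^{-1/d}$ and $y_i=r_ix_i$. Let $v=y_1-y_2\ne0$. By (2.4),

$$B(v,v)=-\Lambda r_1r_2\big[G(y_1^{d-1}v)-G(y_2^{d-1}v)\big].$$

The gradient of $g-\beta h$ is monotone, so the bracket is at least $\beta$ times

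$$\langle r_1^{d-2}y_1-r_2^{d-2}y_2,v\rangle=\frac{r_1^{d-2}+r_2^{d-2}}2\|v\|^2+\frac{r_1^{d-2}-r_2^{d-2}}2(r_1^2-r_2^2)\ge(r_1r_2)^{m-1}\|v\|^2.$$

Thus $B(v,v)\le-\eta\|v\|^2$. Changing the signs of $x_2$ and $x_3$ replaces $B$ by $-B$, which gives the second inequality. □

## 3. The sharp lift

We show that for $d\ge6$, after the lift in question, the vectors of an extremal tuple coincide up to sign. To do so, we estimate $B$ in two incompatible ways in the direction joining the two most distant vectors. The first lemma confines the tuple to a cluster.

**Lemma 3.1.** *Let $d\ge6$, and let $x_1,\dots,x_d$ be unit vectors with $(d-1)H(x_1\cdots x_d)\ge d-3$. After changing the signs of an even number of them, we have $\langle x_i,x_j\rangle\ge1-4/d$ for all $i,j$.*

*Proof.* For every unit vector $z$ we have $|c_ic_j|\le(1+|\rho_{ij}|)/2$. Hence (2.1) and (2.2) give

$$(d-1)|H(x_1\cdots x_d)|\le m|\rho_{ij}|+m-1\qquad(i\ne j). \tag{3.1}$$

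It follows that $|\rho_{ij}|\ge1-4/d>0$.

Next we show that $\rho_{ij}\rho_{ik}\rho_{jk}>0$ for all distinct $i,j,k$. Suppose that $\rho_{12}\rho_{13}\rho_{23}<0$. By (2.1), for some unit vector $z$ the quantity in (2.3) has absolute value at least $d-3$. Sign changes affect neither fact, so after relabeling we may assume that $c_1,c_2,c_3\ge0$ and $\rho_{12}<0$.

Both $c_1x_1+c_2x_2$ and $c_2x_1+c_1x_2$ then have squared norm at most $c_1^2+c_2^2$. The first has inner product $c_1^2+c_2^2$ with $z$, so $c_1^2+c_2^2\le1$. The absolute value of (2.3) is therefore

$$\big|\big((d-4)c_1c_2+\rho_{12}\big)c_3+\langle c_2x_1+c_1x_2,x_3\rangle\big|\le\max\Big\{\frac{d-4}2,1\Big\}+1<d-3,$$

a contradiction.

Now choose signs so that all $\rho_{1j}$ are positive. Then all $\rho_{ij}$ are positive, and so is $H(x_1\cdots x_d)$. This value was also positive before, so the number of sign changes is even. □

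The second lemma supplies the lower estimate for $B$.

**Lemma 3.2.** *Let $x_1,\dots,x_d$ be unit vectors with $\langle x_i,x_j\rangle\ge\langle x_1,x_2\rangle=\cos2\tau$ for all $i,j$, where $0<\tau<\pi/4$. Then the unit vector $w=(x_2-x_1)/(2\sin\tau)$ satisfies*

$$(d-1)H(w^2x_3\cdots x_d)\ge1-2(d-2)\sin^2\tau.$$

*Proof.* Both $\langle x_1,x_k\rangle$ and $\langle x_2,x_k\rangle$ lie in $[\cos2\tau,1]$, so $|\langle w,x_k\rangle|\le\sin\tau$. A fraction $1/(d-1)$ of the matchings pair the two copies of $w$. Each of these contributes at least $(\cos2\tau)^{m-1}\ge1-(d-2)\sin^2\tau$. Each remaining matching contributes at least $-\sin^2\tau$. Averaging gives the claim. □

The upper estimate involves only the restriction of the form to one great circle.

**Lemma 3.3.** *Let $d\ge6$, $\|\mathcal F\|_\sigma\le1$, and $\mathcal G=\mathcal F+(d-1)\mathcal H$. For orthonormal vectors $u,w$, put*

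$$x(t)=u\cos t+w\sin t,\qquad\psi(t)=\frac{G(x(t)^{d-1}x'(t))}{g(x(t))}.$$

*If $0<\tau\le\tau_0:=\frac12\arccos\frac13$, then*

$$\delta:=\frac{\psi(-\tau)-\psi(\tau)}2<\tan\tau\cos2\tau.$$

*Proof.* Let $p=F(x^d)$, $s=F(x^{d-1}x')$, and $r=F(x^{d-2}(x')^2)$, viewed as functions of $t$. Then

$$\psi=\frac s{d-1+p},\qquad p'=ds,\qquad s'=(d-1)r-p.$$

By (1.1), the matrix $\left(\begin{smallmatrix}p&s\\ s&r\end{smallmatrix}\right)$ has operator norm at most $1$. Hence $s^2\le1-p^2$ and $s^2\le(1+p)(1+r)$. Since $(5+p)^2-24(1-p^2)=(5p+1)^2$, the first inequality gives

$$\psi^2\le\frac{1-p^2}{(5+p)^2}\le\frac1{24}. \tag{3.2}$$

Since $(1+p)/(d-1+p)\le2/d$, the second gives $\frac{1+r}{d-1+p}\ge\frac d2\psi^2$. Therefore

$$\psi'=-1+\frac{(d-1)(1+r)}{d-1+p}-d\psi^2\ge-1+\frac{d(d-3)}2\psi^2\ge-1+9\psi^2. \tag{3.3}$$

Put $T(\tau)=\tan\tau\cos2\tau=\sin2\tau-\tan\tau$. This function is concave on $[0,\tau_0]$, and $T(\tau)\ge\tau-2\tau^3$ on $[0,1/4]$. Both $T(1/4)\ge7/32$ and $T(\tau_0)=1/\sqrt{18}$ exceed $1/\sqrt{24}$. Thus (3.2) proves the lemma for $1/4\le\tau\le\tau_0$.

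Now let $\tau<1/4$, and suppose that $\delta\ge T(\tau)$. Then $\delta\ge\tau-2\tau^3\ge7\tau/8$. By (3.3),

$$(\psi+3\psi^3)'=(1+9\psi^2)\psi'\ge-1.$$

Integrating over $[-\tau,\tau]$, and using $a^3-b^3\ge(a-b)^3/4$ for $a\ge b$, we obtain $\delta+3\delta^3\le\tau$. But

$$\delta+3\delta^3\ge\tau-2\tau^3+\tfrac{1029}{512}\tau^3>\tau,$$

a contradiction. □

We can now prove the main result.

**Theorem 3.4.** *If $\|\mathcal F\|_\sigma\le1$, then $\mathcal G=\mathcal F+(d-1)\mathcal H$ is M-quasiconvex. By scaling, every tensor satisfies*

$$\alpha_M(\mathcal F)\le(d-1)\|\mathcal F\|_\sigma.$$

*Moreover, for $d\ge6$, unit vectors with $G(x_1\cdots x_d)=\prod_ig(x_i)^{1/d}$ must coincide up to sign.*

*Proof.* By (1.1) and (2.2), $G(x^{d-2}y^2)\ge0$ for all $x,y$. Thus $g$ is convex, which settles the case $d=4$.

Let $d\ge6$. Since $g\ge d-2$ on the sphere, extremal tuples exist. It suffices to show that the vectors of each extremal tuple coincide up to sign. We have

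$$d-2\le\Lambda\le1+(d-1)H(x_1\cdots x_d).$$

By Lemma 3.1, we may assume that all $\langle x_i,x_j\rangle$ are at least $1/3$. Relabel so that the smallest is $\langle x_1,x_2\rangle=\cos2\tau$, where $0\le\tau\le\tau_0$.

Suppose that $\tau>0$. In the notation of Lemma 3.3, choose $u,w$ with $x_1=x(-\tau)$ and $x_2=x(\tau)$. Then

$$x_2=x_1\cos2\tau+x'(-\tau)\sin2\tau,\qquad x_1=x_2\cos2\tau-x'(\tau)\sin2\tau.$$

Hence (2.4) gives

$$B(x_2,x_2)=\Lambda\big(\cos2\tau+\psi(-\tau)\sin2\tau\big),\qquad B(x_1,x_1)=\Lambda\big(\cos2\tau-\psi(\tau)\sin2\tau\big).$$

Since $B(x_1,x_2)=\Lambda$ and $w=(x_2-x_1)/(2\sin\tau)$, Lemma 3.3 yields

$$B(w,w)=-\Lambda(1-\delta\cot\tau)<-2\Lambda\sin^2\tau\le-2(d-2)\sin^2\tau.$$

On the other hand, (1.1) and Lemma 3.2 yield

$$B(w,w)\ge-1+(d-1)H(w^2x_3\cdots x_d)\ge-2(d-2)\sin^2\tau.$$

This contradiction shows that $\tau=0$. □

To deduce (1.3), let $a$ and $b$ be the minimum and maximum of $f$ on the sphere. The tensor $\mathcal F-\frac{a+b}2\mathcal H$ has spectral norm $\frac{b-a}2$. The hypothesis of (1.3) says precisely that $\frac{a+b}2\ge(d-1)\frac{b-a}2$, so Theorem 3.4 applies.

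Sharpness comes from a form that is also extremal for an inequality of El Khadir [7, Proposition 3.10].

*Example 3.5.* Suppose that $\|\mathcal F\|_\sigma=1$ and that, on some great circle $x(t)=u\cos t+w\sin t$,

$$f(x(t))=\cos(dt)\qquad\forall\,t. \tag{3.4}$$

One such form is $f(x)=\operatorname{Re}(\langle x,u\rangle+\mathrm i\langle x,w\rangle)^d$. On this circle, $F(x(t_1)\cdots x(t_d))=\cos(t_1+\dots+t_d)$. In particular,

$$F_\alpha(u^{d-2}w^2)=-1+\frac{\alpha}{d-1}.$$

So $f_\alpha$ is not convex for $\alpha<d-1$, and $\alpha_{\rm cvx}(\mathcal F)=\alpha_M(\mathcal F)=d-1$.

No other tensors need the full lift. The last step of the following proof is close to the analysis of norm attaining forms in [4, 13].

**Theorem 3.6.** *Let $\|\mathcal F\|_\sigma=1$. Then $\alpha_M(\mathcal F)=d-1$ if and only if (3.4) holds on some great circle.*

*Proof.* Sufficiency is Example 3.5. Conversely, let $\alpha_M(\mathcal F)=d-1$ and put $\mathcal G=\mathcal F_{d-1}$. We first show that $\alpha_{\rm cvx}(\mathcal F)=d-1$, which is immediate for $d=4$.

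Suppose that $d\ge6$ and $\alpha_{\rm cvx}(\mathcal F)<d-1$. Then the quadratic form $y\mapsto G(z^{d-2}y^2)$ is positive definite for every unit vector $z$. For $\alpha$ slightly below $d-1$, the form $f_\alpha$ is positive and convex but not M-quasiconvex. It therefore has an extremal tuple with $x_1\ne\pm x_2$. By Lemma 2.2 with $\beta=0$, the associated matrix $B$ is not definite.

Let $\alpha\uparrow d-1$ along a sequence for which these tuples converge. The limit satisfies $R\ge1$ for $\mathcal G$, so it equals $(\pm z,\dots,\pm z)$ by Theorem 3.4. The matrices $B$ then converge to a definite matrix, a contradiction.

Thus $\alpha_{\rm cvx}(\mathcal F)=d-1$. By compactness there are unit vectors $u,w$ with

$$0=G(u^{d-2}w^2)=F(u^{d-2}w^2)+1+(d-2)\langle u,w\rangle^2.$$

Put $a_k=F(u^{d-k}w^k)$. Then $u\perp w$ and $a_2=-1$. By (1.1), $a_k^2+a_{k+1}^2\le1$, so the neighbors of any $a_k=\pm1$ vanish.

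For the unit vector $y=(u+\sqrt3w)/2$ we get $F(u^{d-3}y^3)=(a_0-9)/8$, which forces $a_0=1$. Similarly, if $2\le k\le d-2$ and $a_k=\pm1$, then $y=(\sqrt3u+w)/2$ gives

$$F(u^{d-k-2}w^{k-1}y^3)=(9a_k+a_{k+2})/8,$$

which forces $a_{k+2}=-a_k$. Hence $a_k=\operatorname{Re}(\mathrm i^k)$ for all $k$, and this is (3.4). □

## 4. The lift of an individual tensor

By section 3, $\alpha_{\rm cvx}$ and $\alpha_M$ have the same worst case. For a particular tensor they can differ, as the forms in [7] show. Although both lifts can be as large as $(d-1)\|\mathcal F\|_\sigma$, we now show that their difference is at most $\frac83\|\mathcal F\|_\sigma$ in every order and dimension.

**Theorem 4.1.** *Let $\omega=\max_{\|x\|=1}f(x)-\min_{\|x\|=1}f(x)$. Then*

$$\alpha_{\rm cvx}(\mathcal F)\le\alpha_M(\mathcal F)\le\alpha_{\rm cvx}(\mathcal F)+\tfrac43\,\omega.$$

*Proof.* If $\omega=0$, then $f$ is a multiple of $h$ and the claim is clear. Otherwise, put $\beta=\frac43\omega$ and $g=f+(\alpha_{\rm cvx}(\mathcal F)+\beta)h$. Let $a$ and $b=a+\omega$ be the extreme values of $g$ on the sphere. The convex form $g-\beta h$ is nonnegative, so $a\ge\beta$ and $a/b\ge4/7$.

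Suppose that $\mathcal G$ is not M-quasiconvex. Then the vectors of an extremal tuple are not all parallel. Label them so that $g(x_1)$ is the smallest of the values $g(x_i)$ and $x_2\ne\pm x_1$. Then $\Lambda\ge g(x_1)\ge a$, so the number $\eta$ in Lemma 2.2 satisfies

$$\eta\ge\beta\sqrt{a/b}\ge\sqrt{64/63}\;\omega>\omega.$$

Both $\lambda_{\max}(B)$ and $-\lambda_{\min}(B)$ are at least $\eta$. The larger of them is at least $B(x_1,x_2)=\Lambda\ge a$. Consequently,

$$\lambda_{\max}(B)-\lambda_{\min}(B)>a+\omega=b.$$

Let $u$ and $w$ be unit eigenvectors for these two eigenvalues. By (2.1),

$$\lambda_{\max}(B)-\lambda_{\min}(B)=G((u^2-w^2)x_3\cdots x_d)\le\max_{\|z\|=1}\big|G(u^2z^{d-2})-G(w^2z^{d-2})\big|.$$

Both terms on the right lie in $[0,b]$, by convexity and (1.1). The right side is therefore at most $b$, a contradiction. □

## 5. The lift to co-quadratic nonnegativity

The lifts proposed in [5] aim at co-quadratic nonnegativity, or at the stronger condition that the square matrix unfolding be positive semidefinite. Neither can give a bound like Theorem 3.4 in high order. Define

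$$\Gamma(n,m)=\sup\{\alpha_{2+}(\mathcal F):\|\mathcal F\|_\sigma\le1\}.$$

**Theorem 5.1.** *For all $m,n\ge2$,*

$$\frac12\binom{2m}m\le\Gamma(n,m)\le2^m\binom{2m}m\le8^m.$$

*The first inequality is an equality when $n=2$.*

*Proof.* Let $x_1,\dots,x_m$ be unit vectors, let $p(y)=\prod_j\langle x_j,y\rangle$, and let $\xi$ be a standard Gaussian vector. Wick's formula gives

$$H(x_1^2\cdots x_m^2)=\frac{2^m\,m!}{(2m)!}\,\mathsf E\,p(\xi)^2. \tag{5.1}$$

First suppose that the vectors $x_j=x(t_j)$ lie on one great circle. Then $p(x(t))=\prod_j\cos(t-t_j)$ equals $2^{1-m}\cos(mt-\sum_jt_j)$ plus terms of lower frequency. The lower terms vanish when $t_j=t_0+j\pi/m$, because the product then has $2m$ equally spaced zeros. In the plane $\mathsf E\|\xi\|^{2m}=2^mm!$, so Parseval's identity gives

$$H(x_1^2\cdots x_m^2)\ge2\Big/\binom{2m}m,$$

with equality for these equally spaced $t_j$. Together with (1.1), this proves $\Gamma(2,m)\le\frac12\binom{2m}m$.

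For the tensor in Example 3.5, choose $t_0$ so that $F(x_1^2\cdots x_m^2)=\cos(2\sum_jt_j)=-1$. This proves the lower bound for every $n\ge2$.

For the upper bound, let $\|\mathcal F\|_\sigma\le1$ and restrict everything to the span of the $x_j$, whose dimension is $k\le m$. Write $\|\cdot\|_2$ for the Frobenius norm. Any form $q$ of degree $\ell$ satisfies $\ell!\,\|\mathcal Q\|_2^2\le\mathsf E\,q(\xi)^2$, because the left side is the squared norm of its Hermite component of degree $\ell$. Thus

$$\|\mathcal F\|_2^2\le\frac{\mathsf E\|\xi\|^{2d}}{d!}=2^d\binom{d+k/2-1}d.$$

The binomial coefficient is the coefficient of $t^d$ in $(1-t)^{-k/2}$. Taking $t=3/4$ bounds it by $(4/3)^d2^k\le4^m$, so $\|\mathcal F\|_2\le4^m$. Applying the same Hermite bound to $p$ and using (5.1), we conclude that

$$|F(x_1^2\cdots x_m^2)|=|\langle\mathcal F,\mathcal P\otimes\mathcal P\rangle|\le4^m\,\frac{\mathsf E\,p(\xi)^2}{m!}=2^m\binom{2m}mH(x_1^2\cdots x_m^2).\qquad\square$$

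For binary forms of degrees $4,6,8,10$, the sharp constants are therefore $3,5,7,9$ for M-quasiconvexity and $3,10,35,126$ for co-quadratic nonnegativity.

## 6. Applications

### 6.1. Exact multilinear relaxations

Theorem 3.4 makes the lifting step of [5] explicit in every even order. The constant remains sharp when exactness is required only on subsets of the sphere.

**Corollary 6.1.** *Let $S$ be a nonempty compact subset of the unit sphere, and let $\alpha\ge(d-1)\|\mathcal F\|_\sigma$. Then*

$$\alpha+\max_{x\in S}f(x)=\max_{x_i\in S}F_\alpha(x_1^2\cdots x_m^2)=\max_{x_i\in S}F_\alpha(x_1\cdots x_d).$$

*With any smaller constant in place of $d-1$, the first equality fails for some $\mathcal F$ and some two-point set $S$.*

*Proof.* The equalities follow from the M-quasiconvexity of $\mathcal F_\alpha$. For sharpness, take $\mathcal F$ as in Example 3.5 and $S=\{x(-t),x(t)\}$. On this set $f_\alpha=\alpha+\cos(dt)$. By (2.2),

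$$\begin{aligned}F_\alpha(x(t)^{d-2}x(-t)^2)-\alpha-\cos(dt)&=\cos((d-4)t)-\cos(dt)-\alpha\frac{d-2}{d-1}\sin^22t\\&=4(d-2)\Big(1-\frac\alpha{d-1}\Big)t^2+O(t^4).\end{aligned}$$

This is positive for small $t>0$ whenever $\alpha<d-1$. □

Any upper bound on $\|\mathcal F\|_\sigma$ can be used to choose $\alpha$. The Frobenius norm and the operator norm of a matrix unfolding are two that are easy to compute.

### 6.2. Block improvement

In the quartic experiments of [5], the blocks returned for the lifted model always agreed up to sign. For $d\ge6$, a lift five times larger than the sharp one guarantees agreement, provided the method starts with equal blocks.

**Theorem 6.2.** *Let $d\ge6$, $\|\mathcal F\|_\sigma\le1$, and $\alpha\ge5(d-1)$, and let $S$ be a compact subset of the unit sphere. Consider a sequence in $S^d$ that starts with equal blocks, changes one block at each step, and never decreases $F_\alpha$. If a term or cluster point of the sequence cannot be improved by changing one block within $S$, then all its blocks are equal.*

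*Proof.* Along the sequence $F_\alpha\ge\alpha-1$, so $H\ge1-2/\alpha$ and Lemma 3.1 applies. We claim that all inner products between blocks stay at least $1-4/d$. After a step, the $d-1$ unchanged blocks have positive inner products by induction. The sign changes in Lemma 3.1 therefore affect all of them or none. By parity, they affect all $d$ blocks or none, and the claim follows. Both bounds pass to cluster points.

At the tuple in question, let $\langle x_1,x_2\rangle=\cos2\tau$ be the smallest inner product, and suppose that $\tau>0$. By (3.1), $H(x_1\cdots x_d)\le1-\frac d{d-1}\sin^2\tau$, so $\sin^2\tau\le2/\alpha$. Lemma 3.2 now gives

$$F_\alpha(w^2x_3\cdots x_d)\ge-1+\frac{\alpha-4(d-2)}{d-1}>0.$$

However, neither replacing $x_1$ by $x_2$ nor replacing $x_2$ by $x_1$ increases $F_\alpha$. Adding these two inequalities gives $F_\alpha((x_2-x_1)^2x_3\cdots x_d)\le0$, a contradiction. □

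### 6.3. The complexity of membership

Recognizing M-quasiconvex quartics is hard because recognizing convex quartics is hard [1]. It was suggested in [5, section 4] that hardness persists in higher orders. We prove this for both M-quasiconvex cones, using a family whose least lift is known exactly. Encoding the clique number in a spectral norm is standard; see, e.g., [8].

**Theorem 6.3.** *For every fixed even $d\ge4$, deciding whether a rational symmetric tensor of order $d$ is M-quasiconvex is co-NP-hard. The same holds for co-quadratic M-quasiconvexity.*

*Proof.* Take a graph on $\{1,\dots,N\}$ with nonempty edge set $E$ and clique number $\kappa$. On $\mathbb C^{N+1}=\mathbb R^{2N+2}$, define

$$q(z)=z_0^{d-4}\sum_{\{i,j\}\in E}z_i^2z_j^2,\qquad f=\operatorname{Re}q.$$

The maximum of $|q|$ on the unit sphere is attained at a vector $z^*$ with nonnegative real entries. By the Motzkin–Straus theorem [10], the maximum of $\sum_{\{i,j\}\in E}t_it_j$ on the standard simplex is $\frac12(1-1/\kappa)$. Hence

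$$\|\mathcal F\|_\sigma=q(z^*)=c_m\Big(1-\frac1\kappa\Big),\qquad c_m=\frac12\max_{0\le s\le1}(1-s)^{m-2}s^2=\frac{2(m-2)^{m-2}}{m^m},$$

where $0^0=1$. Moreover, $f(e^{\mathrm it}z^*)=\|\mathcal F\|_\sigma\cos(dt)$. Example 3.5 therefore gives

$$\alpha_{\rm cvx}(\mathcal F)=\alpha_M(\mathcal F)=(d-1)c_m(1-1/\kappa).$$

For a positive integer $k$, the rational tensor $\mathcal F+(d-1)c_m(1-1/k)\mathcal H$ can be constructed in polynomial time. If $\kappa\le k$, it is M-quasiconvex and so lies in both cones. If $\kappa>k$, it is not convex and so lies in neither. □

## 7. Concluding remarks

In the worst case, M-quasiconvexity requires exactly the same lift as convexity, while co-quadratic nonnegativity requires one that is exponential in the order. Two constants remain undetermined.

The first is the best replacement for $4/3$ in Theorem 4.1 at a given order. It is zero for $d=4$, and by [7] it is positive for $d=8,12,16,\dots$.

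The second is $\Gamma(n,m)$. It equals $\frac12\binom{2m}m$ when $n=2$, by Theorem 5.1, and when $m=2$, by Theorem 3.4. We do not know whether this equality holds for all $n$ and $m$.
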